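# How cheaply can a causal effect be identified? A factor-two theorem for networks without hidden variables

Claude

*Autonomous unpublished manuscript*

**Keywords:** Back Door Theorem; Bayesian Network; Causal manipulation; Chain Event Graph; Identifiability; Vertex cover

## Abstract

Work on Chain Event Graphs has suggested that an analyst should look for the cheapest *functions* of the measurements that identify a causal effect, and not only for subsets of them. We study this problem for every discrete Causal Bayesian Network with positive probabilities and no hidden variables, with any number of binary treatments and a binary outcome. The cost is the number of expectations, chosen in advance, that must be observed. The graph is fixed and the covariate state spaces grow as prescribed powers of $q$.

We give a polynomial-time algorithm which describes an identifying family of $O(q^\rho)$ events. We prove that every identifying family of functions has $\Omega(q^{\rho/2})$ members, whatever formula is used. A better factor than two in the exponent would give an equally good approximation to minimum vertex cover, so the factor is optimal if the Unique Games Conjecture holds and $\mathrm P\ne\mathrm{NP}$. For two classes of networks, and one class of asymmetric Chain Event Graphs, we find the cost up to a constant factor.

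## 1. Introduction

A study is usually designed by deciding which variables to record. Graphical criteria then tell us whether the effect of a manipulation can be recovered from their distribution in the idle system [12,15,22]. Recording the joint distribution of a set of variables is, however, only one way of observing a system. One may instead record whether two variables agree, or record one variable only when another takes a particular value.

Thwaites, Smith and Riccomagno [21] made this point when they proved a Back Door Theorem for the Chain Event Graph (CEG) of [16]. Their adjustment variable need not be a subvector of the measurements. They proposed searching over functions of the measurements for the cheapest means of identifying an effect, and expected this to improve on a search over subsets. Their conditions, like the later ones in [20], are sufficient for identification. They do not say how to conduct the search, or how to tell when little more can be saved.

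Much is known about subsets. Minimum-cost separators and adjustment sets can be found by network flows [2,18,23]. There is a complete graphical criterion for Front Door sets [5], and one for the variables that can be omitted without loss of efficiency [7]. Identification from given marginal distributions is studied in [11]. These results do not bound the cost of an arbitrary observation followed by an arbitrary formula. The propensity score [14] does not settle the question either, since it depends on the unknown distribution and cannot be specified in advance.

We measure cost by the least number $N$ of idle expectations that determine the effect. Our setting is a Causal Bayesian Network (CBN) with positive probabilities, binary treatments and outcome, and all variables available for observation. Each covariate $s$ has $\Theta(q^{c_s})$ states, and $q\to\infty$ with the graph fixed. The graph is arbitrary, so treatments may ignore parts of the history, and treated and untreated units may share mechanisms. We prove two main results.

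* In polynomial time one can find a number $\rho$ and describe $O(q^\rho)$ events that identify the effect, with the guarantee that $N=\Omega(q^{\rho/2})$ (Theorem 1).
* Every undirected graph with vertex cover number $\tau\ge1$ gives a network with $N=\Theta(q^\tau)$. Improving the factor two is therefore at least as hard as improving it for vertex cover (Theorem 2).

Both results need lower bounds that apply to all functions of the data. To our knowledge, no such bounds for general causal graphs have been published.

Several of our tools have precedents. The upper bound divides out known mechanisms, as Tian and Pearl do [22]. It also uses a rounding method familiar from multiway cuts [6] and the uncrossing method of [19]. Rank bounds on the number of real quantities needed to compute a function go back at least to Abelson [1]. Our first lower bound adapts a counting argument from simultaneous-message communication [3]. Our second multiplies identities by monomials and counts dimensions, in the spirit of [8,17].

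Section 2 defines the problem, and Section 3 introduces the graphical objects that govern it. Sections 4 and 5 give the upper and lower bounds, which are combined in Section 6. Proofs are collected in Appendix A.

## 2. Observations and their cost

### 2.1. Definitions

Let $G$ be a directed acyclic graph on a set $V$ of $n$ variables. These are binary *treatments* $X=\{X_1,\dots,X_m\}$, a binary *outcome* $Y$, and *covariates*, which may precede or follow the treatments. The model consists of all distributions

$$\pi(z)=\prod_{w\in V}\pi(z_w\mid z_{pa(w)})$$

with strictly positive factors. The *effect* $\psi=\hat\pi(Y=1)$ is the probability of $Y=1$ under $Do\,X=1$. It is obtained by deleting the treatment factors and setting every treatment to 1 [12,13]. In the language of [21], this model is a CEG with one stage for each variable and parent configuration, and the manipulation is staged.

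**Definition 1.** An *observation* of size $k$ is a list $h_1,\dots,h_k$ of real functions on the atoms of the sample space. It *identifies* the effect if any two distributions in the model that agree on $\mathbb E h_1,\dots,\mathbb E h_k$ also agree on $\psi$. The *cost* $N$ is the least size of an identifying observation.

A function of the measurements with $k$ values gives an observation of size $k$, consisting of the indicators of its values. Conversely, the probabilities of $k$ events can be observed by asking each unit about one of them, chosen at random. This produces a record with $2k$ values. Our upper bounds use only indicators of events, and our lower bounds allow all real functions.

Each covariate $s$ has an integer *weight* $c_s\ge0$. Its state space $\mathbb X_s$ has $\Theta(q^{c_s})$ elements, and at least two. Weight zero thus covers binary covariates. We write $c(S)=\sum_{s\in S}c_s$. Implied constants may depend on the graph, the weights and the constants in the sizes of the state spaces, but not on $q$. Algorithms take the graph and the weights as input.

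We assume throughout that every variable is an ancestor of $Y$, counting $Y$ itself. This does not change $N$. The other variables do not affect $\psi$, and by making them independent and uniform we can average them out of any identifying observation.

### 2.2. An example

**Example 2.1.** A patient with genetic profile $Z$ attends a clinic $R$, chosen independently of $Z$. A screening grade $W$ depends on $Z$ and $R$. Treatment $X$ depends on $W$ and $R$, and recovery $Y$ depends on $X$ and $Z$. Let $c_Z=c_R=5$ and $c_W=1$.

Every Back Door set contains $Z$ or $R$, and so has $\Omega(q^5)$ values. But for any fixed clinic $r_0$,

$$\psi=\sum_w\pi(w\mid r_0)\,\pi(Y=1\mid X=1,w,r_0).$$

It suffices to record $(W,X,Y)$ for patients of that clinic, and a single symbol for everybody else. This function has $O(q)$ values. Corollary 1 will show that no observation has a smaller order of size.

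## 3. Doors

### 3.1. Assignment paths and response paths

Let $D$ consist of $Y$ and the covariates having a directed path to $Y$ that avoids all treatments. Let $I$ consist of the remaining covariates. Only the mechanisms of $D$ occur in $\psi$, and no member of $I$ has a child in $D$. For $w\in D$, let $fa(w)$ be the set of **covariates** in $\{w\}\cup pa(w)$.

Form a directed graph $H$ on the covariates as follows. Join two covariates in both directions if they lie in a common $fa(w)$ with $w\in D$. Add every arrow $s\to s'$ of $G$ between covariates for which $s'\in I$. A path of $H$ that enters $I$ cannot return to $D$. Paths may consist of a single vertex.

**Definition 2.** Let $v\in D$ and let $X_j$ be a treatment.

1. An *assignment path* is a path of $H$ from $fa(v)$ to a covariate parent of $X_j$.
2. A *response path* is a path of $H$ from $fa(v)$ to $fa(w)$, for some child $w\in D$ of $X_j$. If $v$ is itself a child of $X_j$, the empty path is also a response path.
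3. A *door* at $v$ is a pair consisting of an assignment path and a response path for the same treatment. It is *short* if each path has at most one vertex.

A set of covariates *closes* a door if it meets at least one of the two paths.

Let $\kappa(v)$ be the least weight of a set closing all doors at $v$. Let $\kappa_0(v)$ be the least weight of a set closing all short doors at $v$. Then $\kappa_0(v)\le\kappa(v)\le c(fa(v))$. Computing $\kappa(v)$ is a weighted form of the digraph pair cut problem [10].

### 3.2. Closing the doors

Give each covariate a length $\ell_s\ge0$, and let $\ell(P)$ be the sum of the lengths of the vertices of a path $P$. Define

$$\varphi(v)=\min\Big\{\sum_s c_s\ell_s:\ \ell(P)+\ell(Q)\ge1\text{ for every door }(P,Q)\text{ at }v\Big\}.\tag{3.1}$$

By linear programming duality, $\varphi(v)$ is also the largest total mass that can be placed on the doors at $v$ with load at most $c_s$ on each covariate $s$. A door loads $s$ once for each of its paths that contains $s$.

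**Lemma 1.** *We have $\varphi(v)\le\kappa(v)\le2\varphi(v)$. A set of weight at most $2\varphi(v)$ closing all doors at $v$ can be found in polynomial time. If $v$ is a child of every treatment, then $\kappa(v)=\varphi(v)$.*

**Proof.** See Appendix A. □

We write $\kappa$, $\kappa_0$ and $\varphi$ for the maxima of these quantities over $v\in D$.

## 4. Identifying the effect from few events

The doors at different vertices may be closed by different sets. We exploit this by dividing the mechanisms into clusters and identifying the contribution of each cluster separately.

For $C\subseteq D$ put

$$fa(C)=\bigcup_{w\in C}fa(w),\qquad \partial C=fa(C)\cap fa(D\setminus C),\qquad C^\circ=fa(C)\setminus\partial C .$$

Note that $C^\circ\subseteq C$. The *table* of $C$ is

$$T_C(z_{\partial C})=\sum_{z_{C^\circ}}\ \prod_{w\in C}\pi(z_w\mid z_{pa(w)})\Big|_{X=1,\;Y=1}.$$

For any partition $\mathcal C$ of $D$,

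$$\psi=\sum\ \prod_{C\in\mathcal C}T_C(z_{\partial C}),\tag{4.1}$$

where the sum runs over the values of $\bigcup_{C\in\mathcal C}\partial C$.

**Definition 3.** A *screen* of $C$ is a set of covariates $S\supseteq\partial C$ with the following property. Whenever $X_j$ has a child in $C$, the set $S$ meets every directed path $s_0\to s_1\to\dots\to s_r\to X_j$ of $G$ with $r\ge0$, $s_0\in C^\circ$ and $s_1,\dots,s_r\in I$.

**Lemma 2.** *If $S$ is a screen of $C$, then $T_C$ is determined by the probabilities of at most $(2n+1)2^m\prod_{s\in S}|\mathbb X_s|$ explicitly given events.*

**Proof.** See Appendix A. □

**Lemma 3.** *Suppose that for every $v\in D$ we are given a set $S_v$ of weight at most $\rho$ closing all doors at $v$. Then in polynomial time we can partition $D$ into clusters and give each a screen of weight at most $\rho$.*

**Proof.** See Appendix A. □

**Example 4.1.** In Example 2.1 we have $D=\{Z,Y\}$ and $I=\{W,R\}$. The only assignment path is $Z\to W$, because $H$ has no arrow from $W$ to $R$. So $\{W\}$ is a screen of the single cluster $D$, although it is not a Back Door set.

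## 5. Lower bounds for arbitrary observations

Our first bound applies to doors of any length. We change the distribution of a treatment's parents and compensate in its assignment probabilities, so that the treated part of the distribution is unaffected. We also change the response to treatment, which leaves the untreated part unaffected. The effect is sensitive to every combination of these changes, and a small observation cannot accommodate them all.

**Lemma 4.** *For every $v\in D$, $N=\Omega(q^{\varphi(v)})$.*

**Proof.** See Appendix A. □

That argument divides a covariate between the paths that use it, which can lose half of the exponent. For short doors the loss can be avoided by means of the following algebraic fact.

**Lemma 5.** *Let $Z$ be a finite set, let $r$ and $Q_s$ $(s\in Z)$ be positive integers, and let $\mathcal S$ be a family of subsets of $Z$. Let $F$ be a finite-dimensional real space of rational functions in the variables $u_{s,a}$, where $s\in Z$ and $1\le a\le Q_s$. Suppose that for every $z\in\prod_s\{1,\dots,Q_s\}$ there is an identity*

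$$1=\sum_e f_{z,e}\prod_{s\in Z}u_{s,z_s}^{\,e_s},\qquad f_{z,e}\in F,\tag{5.1}$$

*where $e$ runs over the vectors in $\{0,\dots,r\}^Z$ whose support belongs to $\mathcal S$. Then*

$$\dim F\cdot\sum_{S\in\mathcal S}\ \prod_{s\in S}\frac r{Q_s}\ \ge\ 1 .$$

**Proof.** See Appendix A. □

The lemma places no restriction on the degrees of the members of $F$. This is why it can be applied to an unknown identifying formula.

**Lemma 6.** *For every $v\in D$, $N=\Omega(q^{\kappa_0(v)})$.*

**Proof.** See Appendix A. □

## 6. A factor-two theorem

### 6.1. The general result

**Theorem 1.** *For every network as in Section 2.1,*

$$N=\Omega\big(q^{\max(\varphi,\kappa_0)}\big)\qquad\text{and}\qquad N=O(q^{\kappa}),\qquad\text{where }\kappa\le2\varphi .$$

*Moreover, a polynomial-time algorithm returns an integer $\rho$ and a description of an identifying family of $O(q^\rho)$ events, such that every identifying observation has size $\Omega(q^{\rho/2})$.*

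**Proof.** See Appendix A. □

Thus the number of bits recorded for each unit is at most twice the number required by the best possible function of the measurements, plus a constant independent of $q$.

**Theorem 2.** *From an undirected graph with vertex cover number $\tau\ge1$ one can construct, in polynomial time, a network as in Section 2.1 with weights in $\{0,1\}$ and $N=\Theta(q^\tau)$.*

*Consequently, any polynomial-time algorithm that always returns a number $\rho$ with $N=O(q^\rho)$ and $N=\Omega(q^{\rho/\alpha})$ approximates the vertex cover number within a factor $\alpha$.*

**Proof.** See Appendix A. □

Approximating the vertex cover number within $1.36$ is NP-hard [4]. Under the Unique Games Conjecture the same is true for every constant below 2 [9].

### 6.2. Cases in which the bounds meet

**Corollary 1.** *Suppose that some $w\in D$ is a child of every treatment, and that no treatment has another child in $D$. Then $N=\Theta(q^{\kappa(w)})$. Here $\kappa(w)$ is the weight of a minimum vertex cut in $H$ from $fa(w)$ to the covariate parents of the treatments, where the cut may contain end vertices.*

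**Proof.** See Appendix A. □

This gives $N=\Theta(q)$ in Example 2.1. For the network $Z\to X\to M\to Y$, $Z\to Y$, it gives the exponent $\min(c_Z,c_M)$. In that network the cheaper of the Back Door and Front Door formulas is therefore optimal up to a constant factor.

**Corollary 2.** *Suppose there is one treatment $X$, its non-descendants are pairwise adjacent, and all its proper descendants are its children. Let $A=pa(X)$, and let $B$ be the set of non-descendants that are parents of a child of $X$. Then $N=\Theta(q^{\min(c(A),c(B))})$, and this order is attained by Back Door adjustment.*

**Proof.** See Appendix A. □

**Example 6.1.** Let $Z_1,\dots,Z_p$ have weight 1 and be parents of $X$. Let $M_1\to\dots\to M_p\to Y$ be a chain of binary variables, all children of $X$, and add the arrows $Z_i\to M_i$.

If the $Z_i$ are independent, every $fa(v)$ has weight at most 1 and $\kappa_0(M_1)=1$, so $N=\Theta(q)$. If their joint distribution is unrestricted, Corollary 2 gives $N=\Theta(q^p)$. The two networks have exactly the same Back Door sets, so those sets alone do not determine the cost.

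### 6.3. An asymmetric case

Lemma 5 also applies to CEGs with no product structure. Consider a CEG whose root is a stage on its own, and call its outgoing edges *contexts*. Each context leads to a binary treatment situation. The *treated* edge leads on to a binary situation that decides $Y$. The treatment situations are coloured arbitrarily among themselves, and so are these outcome situations. Anything following an *untreated* edge uses separate stages. All edge probabilities are positive, and the manipulation forces treatment.

Form a bipartite graph on the treatment stages and the outcome stages, with one edge for each context. Let $\nu$ be the size of a maximum matching.

**Corollary 3.** *For such a CEG, $\nu/2-1\le N\le3\nu$. The upper bound is achieved by the Back Door formula for a partition of the contexts into $\nu$ cells, which can be found in polynomial time.*

**Proof.** See Appendix A. □

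## 7. Discussion

For CBNs without hidden variables, the search proposed in [21] can be carried out to within a factor two in the exponent, and Theorem 2 gives the obstacle to doing better efficiently. Example 2.1 shows that functions can be much cheaper than adjustment sets even when the model has no context-specific structure.

We have not determined the exponent of every network. We know of no counterexample to $N=\Theta(q^\kappa)$, but have proved it only when $\kappa=\max(\varphi,\kappa_0)$. Theorem 2 uses an unbounded number of treatments, so it leaves room for an exact polynomial-time answer when there is only one.

The lower bounds for networks concern large state spaces and are uninformative when every covariate is binary. They remain true if some of the covariates cannot be observed, but the upper bound may then fail. The upper bound remains true if further stages of the CEG are merged, but the lower bounds may then fail. Finally, $N$ counts expectations chosen in advance and does not measure sample size. Some of our events are rare, and the balance between a short record and a precise estimate needs separate study.

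## Appendix A. Proofs

**Proof of Lemma 1.** The indicator of a set closing all doors is feasible in (3.1), so $\varphi(v)\le\kappa(v)$. Violated constraints can be found by shortest-path computations, so an optimal $\ell$ can be found in polynomial time.

Let $\delta(s)$ be the least length of a path from $fa(v)$ to $s$, counting both ends. Among the reachable covariates put

$$S_\theta=\{s:\ \delta(s)-\ell_s\le\theta<\delta(s)\},\qquad 0\le\theta<\tfrac12 .$$

For each treatment, either all assignment paths have length at least $\frac12$, or all response paths do. Every path of that kind is non-empty and ends at a vertex with $\delta\ge\frac12$. Its first vertex with $\delta>\theta$ belongs to $S_\theta$. Hence $S_\theta$ closes all doors.

If $\theta$ is uniform, then $s\in S_\theta$ with probability at most $2\ell_s$. So one of the $O(n)$ distinct sets $S_\theta$ has weight at most $2\varphi(v)$.

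If $v$ is a child of every treatment, all assignment paths have length at least 1. Taking $\theta$ uniform on $[0,1)$ then gives $\kappa(v)\le\varphi(v)$. □

**Proof of Lemma 2.** Let $U$ consist of $C^\circ\setminus S$ and all covariates reachable from it by directed paths of $G$ whose later vertices lie in $I\setminus S$. Put

$$K=C\cup\{w\in I\cup X:\ w\text{ has a parent in }U\}.$$

Then $U\subseteq K$. No vertex outside $K$ has a parent in $U$, because members of $C^\circ$ have no children in $D\setminus C$, and members of $I$ have none in $D$. For a configuration $z$ of $V\setminus U$ we therefore have

$$\pi(z)=R(z)\prod_{w\notin K}\pi(z_w\mid z_{pa(w)}),\qquad R(z)=\sum_{z_U}\prod_{w\in K}\pi(z_w\mid z_{pa(w)}).\tag{A.1}$$

Choose a default value for each covariate. Consider the configurations $z$ in which $Y=1$ and all covariates outside $U\cup S$ take their defaults. There are at most $2^m\prod_{s\in S}|\mathbb X_s|$ of them. For each, observe $\pi(z)$, together with $\pi(z_w,z_{pa(w)})$ and $\pi(z_{pa(w)})$ for every $w\notin K$. By positivity, these at most $2n+1$ probabilities determine $R(z)$.

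Now fix $z_{\partial C}$ and set the treatments outside $K$ to 1. Sum $R$ over the coordinates in $(C^\circ\cup(K\setminus C))\setminus U$, holding any remaining coordinates at their defaults. The summed coordinates all lie in $S\cup X$, so every term is known. The result is

$$\sum_{z_{C^\circ}}\ \sum_{z_{K\setminus C}}\ \prod_{w\in K}\pi(z_w\mid z_{pa(w)}).$$

Since $S$ is a screen, no treatment in $K$ has a child in $C$. Nor does any member of $I$. The factors belonging to $C$ therefore do not involve $z_{K\setminus C}$, and every treatment in them equals 1. The other factors sum to one when $K\setminus C$ is summed in reverse topological order. What remains is $T_C(z_{\partial C})$. □

**Proof of Lemma 3.** Let $C_v$ consist of $v$ and those $w\in D$ for which some path of $H$ from $fa(v)$ to $fa(w)$ avoids $S_v$. Every $s\in fa(C_v)\setminus S_v$ can be reached from $fa(v)$ avoiding $S_v$. So every $w\in D$ with $s\in fa(w)$ lies in $C_v$, and $\partial C_v\subseteq S_v$.

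If $X_j$ has a child in $C_v$, some response path for $X_j$ avoids $S_v$. Then $S_v$ meets every assignment path for $X_j$. A path as in Definition 3 that avoided $S_v$ would yield an assignment path avoiding $S_v$. Thus $S_v$ is a screen of $C_v$.

If $C\subseteq C_v$, then $C^\circ\subseteq C_v^\circ$, so the paths in Definition 3 for $C$ contain no vertex of $\partial C_v$. It follows that

$$\partial C\cup(S_v\setminus\partial C_v)$$

is a screen of $C$. Its weight is at most $\rho$ whenever $c(\partial C)\le c(\partial C_v)$.

The function $C\mapsto c(\partial C)$ is the cut function of the weighted hypergraph with hyperedges $\{w\in D:s\in fa(w)\}$. It is symmetric and submodular, and hence

$$c(\partial(C\setminus C'))+c(\partial(C'\setminus C))\le c(\partial C)+c(\partial C').$$

Start with the cover $(C_v)_{v\in D}$. While two members $C,C'$ intersect, replace $C$ by $C\setminus C'$ or $C'$ by $C'\setminus C$. The inequality allows us to do so without increasing the boundary weight of the altered member. The union stays equal to $D$ and the sum of the sizes falls. After at most $n^2$ steps, the non-empty members form the required partition. □

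**A family of submodels.** Lemmas 4 and 6 use the following construction. An identifying observation must identify $\psi$ on every subfamily of the model, so we are free to choose one.

Regard each covariate $s$ as a pair consisting of a *label*, with at most $|\mathbb X_s|/2$ values, and a *sign* $\sigma_s\in\{-1,1\}$. To realise this, map $\mathbb X_s$ onto the set of pairs, spread probability uniformly within each fibre, and let children depend only on the pair. Each $h_i$ can then be replaced by its average over the fibres. Put $\sigma_Y=2Y-1$.

Labels will depend only on labels, and treatments will depend only on labels. Signs in $I$ are independent and uniform. For each $w\in D\setminus\{Y\}$ choose one child in $D$. This gives a tree directed towards $Y$. Let $\chi_w$ be the product of $\sigma_w$ and the signs of the parents of $w$ in this tree. Generate $\sigma_w$ with conditional probability

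$$\tfrac12(1+\chi_w\gamma_w),$$

where $\gamma_w\in(-1,1)$ is a function of the labels in $fa(w)$ and the treatments in $pa(w)$.

Given the labels and treatments, the $\chi_w$ are independent with means $\gamma_w$, and their product is $\sigma_Y$. Hence

$$2\psi-1=\mathbb E\prod_{w\in D}\gamma_w\Big|_{X=1},\tag{A.2}$$

the expectation being over the labels.

Fix $v\in D$ and let $J=\{j:X_j\in pa(v)\}$. In both proofs $\gamma_v$ contains the factor

$$t(\xi)\prod_{j\in J}X_j,\tag{A.3}$$

where $\xi$ is a function of the labels in $fa(v)$, and the numbers $t(\xi)$ vary freely in $(-1,1)$. With all other parameters fixed, $\psi$ and each $\mathbb Eh_i$ are affine in $t$. A small change of $t$ that preserves all the $\mathbb Eh_i$ must preserve $\psi$. Thus, for **every** value of the other parameters,

$$\nabla_t\psi\in\operatorname{span}\{\nabla_t\mathbb Eh_1,\dots,\nabla_t\mathbb Eh_k\}.\tag{A.4}$$

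**Proof of Lemma 4.** For large $q$ there is an integer $L=\log_2q-O(1)$ such that the label of each covariate $s$ can hold $c_sL$ bits. Take an optimal solution of the dual of (3.1), multiply it by $L$ and round down. This gives a multiset of $d\ge\varphi(v)L-O(1)$ doors whose paths use each $s$ at most $c_sL$ times.

For doors belonging to treatments with $j\in J$, replace the response path by the empty path. Let $d'$ be the number of the other doors. Give each path its own bit at each of its vertices.

*Labels.* Response paths lie in $D$. An assignment path $P$ starts in $D$ and may continue into $I$. Call its last vertex in $D$, together with all later vertices, its *tail*. The tail is a directed path of $G$.

Let the last bit of $P$ have distribution $\alpha_P$, equal to either $(\frac13,\frac23)$ or $(\frac23,\frac13)$. Working backwards, let each earlier bit of the tail agree with its successor with probability $\frac23$. This is a positive Markov chain, so it can also be generated forwards along the arrows of $G$. Let $\mu_P$ be the distribution of its first bit. The two choices of $\alpha_P$ give distinct, and hence linearly independent, probability vectors $\mu_P$. Different tails are independent, and all other bits are independent and uniform.

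*Treatments.* Let $a_j$ be the product of $\alpha_P(\text{last bit of }P)$ over the chosen assignment paths for $X_j$. This is a function of the parents of $X_j$. With $\varepsilon=3^{-d-1}$, set

$$\pi(X_j=1\mid pa(X_j))=\varepsilon/a_j .$$

*Signs.* Let $\gamma_w$ be $\frac12$ times the product of the factors allotted to $w$ by these rules.

1. For each step $s,s'$ of a path within $D$, choose $w\in D$ with $s,s'\in fa(w)$. Allot to it the indicator that the two bits agree.
2. For each non-empty response path $Q$ for $X_j$, choose a child $w\in D$ of $X_j$ such that $Q$ ends in $fa(w)$, and a parameter $\beta_Q\in\{0,1\}$. Allot to $w$ a factor that equals 1 if $X_j=0$, and equals the indicator that the last bit of $Q$ is $\beta_Q$ if $X_j=1$.
3. Allot (A.3) to $v$, where $\xi$ lists the first bits of all non-empty paths.

By (A.2), $\nabla_t\psi$ is a positive multiple of

$$\bigotimes_P\mu_P\ \otimes\ \bigotimes_Q\mathbf 1_{\{\beta_Q\}} .$$

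As $\alpha$ and $\beta$ vary, these are $2^{d+d'}$ linearly independent vectors.

Now write $\nabla_t\mathbb Eh_i=\sum_xR_{i,x}(\alpha,\beta)$, splitting the expectation according to the value $x$ of the treatments. By (A.3), $R_{i,x}=0$ unless $x_j=1$ for all $j\in J$.

The distribution of the labels is $\prod_ja_j$ times a function free of parameters. After multiplication by the treatment probabilities, $a_j$ is replaced by $\varepsilon$ if $x_j=1$, and by $a_j-\varepsilon$ if $x_j=0$. So $R_{i,x}$ depends on the parameters $\alpha_P$ of treatment $j$ only if $x_j=0$. By rule 2, it depends on the parameters $\beta_Q$ of treatment $j$ only if $x_j=1$.

Each $R_{i,x}$ therefore takes at most $2^{d'}$ values. By (A.4), these values together span all the vectors $\nabla_t\psi$. Hence $k\,2^m2^{d'}\ge2^{d+d'}$, and $k\ge2^{d-m}=\Omega(q^{\varphi(v)})$. □

**Proof of Lemma 5.** Consider monomials in all the variables, with every exponent in $\{0,\dots,r\}$. For $S\subseteq Z$, let $\mathcal M_S$ consist of those monomials in which

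* for each $s\in S$, none of the variables $u_{s,a}$ has exponent zero;
* for each $s\notin S$, exactly one of the variables $u_{s,a}$ has exponent zero.

Then

$$|\mathcal M_S|=\prod_{s\in S}r^{Q_s}\prod_{s\notin S}Q_sr^{Q_s-1}=|\mathcal M_\emptyset|\prod_{s\in S}\frac r{Q_s}.$$

Given $\mu\in\mathcal M_\emptyset$, let $z$ record the positions of its zero exponents, and multiply the identity (5.1) for this $z$ by $\mu$. If $e$ has support $S$, then $\mu\prod_su_{s,z_s}^{e_s}\in\mathcal M_S$.

So every member of $\mathcal M_\emptyset$ lies in the real span of the products $\mu'f$ with $f\in F$, $\mu'\in\mathcal M_S$ and $S\in\mathcal S$. This span has dimension at most $\dim F\cdot\sum_{S\in\mathcal S}|\mathcal M_S|$. Distinct monomials are linearly independent, so its dimension is at least $|\mathcal M_\emptyset|$. Dividing by $|\mathcal M_\emptyset|$ gives the result. □

**Proof of Lemma 6.** Let $Z=fa(v)$. Put $A_j=Z\cap pa(X_j)$, and let $B_j$ be the set of members of $Z$ lying in $fa(w)$ for some child $w\in D$ of $X_j$. These are the one-vertex assignment paths and response paths for $X_j$.

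Give each $s\in Z$ an independent uniform label $z_s\in\{1,\dots,Q_s\}$, where $Q_s=\lfloor|\mathbb X_s|/2\rfloor$. All other labels are constant. Introduce parameters $u_{s,a}\in(\frac12,1)$, and set

$$\pi(X_j=1\mid pa(X_j))=\tfrac12\prod_{s\in A_j}u_{s,z_s},\qquad g_w(z,x)=\prod_{j:\,X_j\in pa(w)}\ \prod_{s\in Z\cap fa(w)}u_{s,z_s}^{-x_j}.$$

Let $\gamma_w=2^{-n^2-1}g_w$, multiplied when $w=v$ by (A.3) with $\xi=z$.

By (A.2), the coefficient of $t(z)$ in $\psi$ is a positive constant times $g(z)=\prod_{w\in D}g_w(z,1)$. Expand the product of the sign probabilities. The coefficient of $t(z)$ in $\mathbb Eh_i$ is then a real linear combination of terms

$$\prod_j\pi(x_j\mid z)\ \prod_{w\in W}g_w(z,x),$$

where $v\in W\subseteq D$, and $x_j=1$ for all $j\in J$.

Divide such a term by $g(z)$. The quotient is a polynomial in the variables $u_{s,z_s}$, of degree at most $r=n^2+n$ in each. If $x_j=1$, the treatment probability makes it divisible by $u_{s,z_s}$ for every $s\in A_j$. If $x_j=0$, it is divisible by $u_{s,z_s}$ for every $s\in B_j$, because one of the factors $u_{s,z_s}^{-1}$ of $g(z)$ is missing from the term. In the second case $j\notin J$, so $X_j$ has no empty response path. The support of every monomial of the quotient therefore closes all short doors at $v$.

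Inclusion (A.4) holds on an open set of values of $u$. The rank of a matrix over the field $\mathbb R(u)$ equals its rank at a generic real point. So there are $f_1,\dots,f_k\in\mathbb R(u)$ with

$$\nabla_t\psi=\sum_if_i\,\nabla_t\mathbb Eh_i .$$

Dividing coordinate $z$ of this equation by its left-hand side gives (5.1). Here $F$ is the real span of the $f_i$, and $\mathcal S$ is the family of subsets of $Z$ closing all short doors. Each $S\in\mathcal S$ has $\prod_{s\in S}Q_s=\Omega(q^{\kappa_0(v)})$, and $|\mathcal S|\le2^n$. Lemma 5 gives $k=\Omega(q^{\kappa_0(v)})$. □

**Proof of Theorem 1.** The lower bounds are Lemmas 4 and 6, and $\kappa\le2\varphi$ follows from Lemma 1. Apply Lemma 3 to optimal sets $S_v$, and then Lemma 2 to each of the at most $n$ clusters. By (4.1), the resulting $O(q^\kappa)$ events identify $\psi$.

For the algorithm, use instead the sets $S_v$ supplied by Lemma 1, and return $\rho=\max_vc(S_v)$ together with the clusters and screens. These specify the events of Lemma 2. Since $\rho\le2\varphi$, Lemma 4 gives $N=\Omega(q^{\rho/2})$. □

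**Proof of Theorem 2.** Let the graph have vertices $1,\dots,p$ and edges $\{a_j,b_j\}$ for $j=1,\dots,m$. Take covariates $Z_1,\dots,Z_p$ of weight 1, with $Z_a\to Z_b$ whenever $a<b$. Take binary covariates $M_1,\dots,M_m$, and add the arrows

$$Z_{a_j}\to X_j\to M_j\leftarrow Z_{b_j},\qquad M_1\to\dots\to M_m\to Y\leftarrow Z_p .$$

All covariates belong to $D$. We have $fa(Z_p)=\{Z_1,\dots,Z_p\}$, and the short doors at $Z_p$ are precisely the pairs $(Z_{a_j},Z_{b_j})$. Thus $\kappa_0(Z_p)=\tau$.

Let $S$ consist of all the $M_j$ and the $Z_a$ in a minimum vertex cover, so that $c(S)=\tau$. For each $j$, this set contains either $pa(X_j)$ or $fa(M_j)$. It therefore closes all doors at every vertex that is not a child of a treatment. The remaining vertices are the $M_j$, and $\kappa(M_j)\le c(fa(M_j))=1$. Hence $\kappa\le\tau$, and Theorem 1 gives $N=\Theta(q^\tau)$.

On this network, a number $\rho$ as in the statement satisfies $\tau\le\rho\le\alpha\tau$. □

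**Proof of Corollary 1.** Every treatment has an empty response path at $w$. So a set closes all doors at $w$ exactly when it is a cut of the stated kind, and $\varphi(w)=\kappa(w)$ by Lemma 1.

Let $S$ be such a cut, and suppose that a door at some $v\ne w$ avoids $S$. Its response path lies in $D$, so it can be traversed backwards from $fa(w)$ to $fa(v)$. Since $fa(v)$ is a clique of $H$, we can continue along the assignment path. We reach a parent of a treatment without meeting $S$, which is a contradiction. Hence $\kappa=\kappa(w)=\varphi$, and Theorem 1 applies. □

**Proof of Corollary 2.** Both $A$ and $B$ are Back Door sets, which gives the upper bound. If either is empty, the lower bound holds because $\psi$ is not constant.

Otherwise, reorder the non-descendants so that some $v\in B$ comes last. Their joint distribution is unrestricted, so this changes neither the model nor the effect. Now $v\in D$ and $fa(v)$ is the set of all non-descendants. The short doors at $v$ are all pairs in $A\times B$, and a set closes them all exactly when it contains $A$ or contains $B$. Apply Lemma 6. □

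**Proof of Corollary 3.** For a context $h$, let $t_h$ be its probability, $e_h$ its probability of treatment, and $b_h$ its probability of $Y=1$ after treatment. Then $\psi=\sum_ht_hb_h$.

By König's theorem, the bipartite graph has a vertex cover of size $\nu$, which can be found in polynomial time. Assign each context to a stage of the cover incident with it. Within each resulting cell $\Lambda$, either $e_h$ or $b_h$ is constant. In both cases

$$\sum_{h\in\Lambda}t_hb_h=\pi(\Lambda)\,\pi(Y=1\mid\Lambda,\text{treated}),$$

so three events for each cell suffice.

For the lower bound, take an identifying observation of size $k$ and adjoin the constant function, to allow for the constraint $\sum_ht_h=1$. As in (A.4), the vector $(b_h)$ lies in the span of the $k+1$ coefficient vectors with respect to $t$.

Number the contexts of a maximum matching $1,\dots,\nu$. Their stages are distinct, so we may put $e_a=u_a/2$ and $b_a=1/(4u_a)$ with $u_a\in(\frac12,1)$, and fix all other stages apart from the root. The coefficient of $t_a$ in any expectation is a real combination of $1$, $e_a$ and $e_ab_a$, and hence of $1$ and $u_a$.

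Pass to $\mathbb R(u)$ as in the proof of Lemma 6 and divide by $b_a$. This gives $1\in u_aF+u_a^2F$ for every $a$, with $\dim F\le k+1$. Lemma 5, with one block of $\nu$ variables and $r=2$, yields $k+1\ge\nu/2$. □

## References

[1] H. Abelson, Lower bounds on information transfer in distributed computations, Journal of the ACM 27 (1980) 384–392.

[2] S. Acid, L.M. de Campos, An algorithm for finding minimum d-separating sets in belief networks, in: Proceedings of the 12th Conference on Uncertainty in Artificial Intelligence, 1996, pp. 3–10.

[3] L. Babai, A. Gál, P.G. Kimmel, S.V. Lokam, Communication complexity of simultaneous messages, SIAM Journal on Computing 33 (2003) 137–166.

[4] I. Dinur, S. Safra, On the hardness of approximating minimum vertex cover, Annals of Mathematics 162 (2005) 439–485.

[5] F. Freni, L. Henckel, S. Weichwald, Necessary and sufficient graphical conditions for front-door identification of interventional distributions, arXiv:2612.17270, 2026.

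[6] N. Garg, V.V. Vazirani, M. Yannakakis, Multiway cuts in node weighted graphs, Journal of Algorithms 50 (2004) 49–61.

[7] F.R. Guo, E. Perković, A. Rotnitzky, Variable elimination, graph reduction and the efficient g-formula, Biometrika 110 (2023) 739–761.

[8] N. Kayal, An exponential lower bound for the sum of powers of bounded degree polynomials, Electronic Colloquium on Computational Complexity, Report TR12-081, 2012.

[9] S. Khot, O. Regev, Vertex cover might be hard to approximate to within $2-\varepsilon$, Journal of Computer and System Sciences 74 (2008) 335–349.

[10] S. Kratsch, M. Wahlström, Representative sets and irrelevant vertices: New tools for kernelization, Journal of the ACM 67 (2020), Article 16.

[11] S. Lee, E. Bareinboim, Causal effect identifiability under partial-observability, in: Proceedings of the 37th International Conference on Machine Learning, 2020.

[12] J. Pearl, Causality: Models, Reasoning and Inference, 2nd edition, Cambridge University Press, 2009.

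[13] J.M. Robins, A new approach to causal inference in mortality studies with a sustained exposure period, Mathematical Modelling 7 (1986) 1393–1512.

[14] P.R. Rosenbaum, D.B. Rubin, The central role of the propensity score in observational studies for causal effects, Biometrika 70 (1983) 41–55.

[15] I. Shpitser, J. Pearl, Identification of joint interventional distributions in recursive semi-Markovian causal models, in: Proceedings of the 21st National Conference on Artificial Intelligence, 2006, pp. 1219–1226.

[16] J.Q. Smith, P.E. Anderson, Conditional independence and Chain Event Graphs, Artificial Intelligence 172 (2008) 42–68.

[17] R. Smolensky, Algebraic methods in the theory of lower bounds for Boolean circuit complexity, in: Proceedings of the 19th ACM Symposium on Theory of Computing, 1987, pp. 77–82.

[18] E. Smucler, A. Rotnitzky, A note on efficient minimum cost adjustment sets in causal graphical models, arXiv:2201.02037, 2022.

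[19] Z. Svitkina, É. Tardos, Min-max multiway cut, in: Proceedings of APPROX-RANDOM, Springer, 2004, pp. 207–218.

[20] P. Thwaites, Causal identifiability via Chain Event Graphs, Artificial Intelligence 195 (2013) 291–315.

[21] P. Thwaites, J.Q. Smith, E. Riccomagno, Causal analysis with Chain Event Graphs, Artificial Intelligence 174 (2010) 889–909.

[22] J. Tian, J. Pearl, A general identification condition for causal effects, in: Proceedings of the 18th National Conference on Artificial Intelligence, 2002, pp. 567–573.

[23] B. van der Zander, M. Liśkiewicz, J. Textor, Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework, Artificial Intelligence 270 (2019) 1–40.
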